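# A DIRECT PROOF OF CONVERGENCE FOR A MARKOV CHAIN SCHEME IN SINGULAR CONSUMPTION AND INVESTMENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Hindy, Huang, and Zhu (1993) for their Markov chain approximation of a consumption and investment problem with durability and habit formation. The interest rate is nonnegative. The felicity function is nonnegative, nondecreasing, and concave in each argument separately. On the faces of the computational box the chain may be reflected, forced to consume, or stopped with a payoff between zero and the true value. We show that the discrete value functions converge to the continuous one, uniformly on compact subsets of the open orthant when the latter is finite. When it is infinite, they tend to infinity. The grids may be refined, and the box and the portfolio bound enlarged, at unrelated rates. The proof constructs one smooth function that is a supersolution of both Bellman equations. It uses neither viscosity solutions nor compactness of controlled processes.

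## 1 Introduction

We revisit the numerical scheme of Hindy, Huang, and Zhu (1993), cited below as HH&Z. An investor trades a stock and a bond and draws utility from two weighted averages of past consumption. Consumption may be lumpy or singular, and leverage is unlimited. HH&Z replace this problem by the control of a Markov chain on a finite grid. Their main result, theorem 4, asserts that the discrete value functions converge locally uniformly to the continuous one. We prove this theorem by a more elementary route. We do not address their subsequent results on optimal policies.

Two methods are standard for theorems of this kind. HH&Z follow the analytical one, due to Barles and Souganidis (1991). They invoke the dynamic programming principle and the existence of an optimal control in an enlarged class to show that the value function is a viscosity solution. They then rely on a comparison principle for semicontinuous solutions. That principle is delicate here, and we show in section 6 that it fails in the form they state.

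The probabilistic method of Kushner and Martins (1991) avoids comparison principles. Budhiraja and Ross (2007) carry it out for a model with transaction costs, assuming mainly that the value function is finite and continuous. This method requires a rescaling of time, tightness of the controlled processes, identification of their limits, and approximation of general controls by simple ones.

Our argument needs none of these steps. In section 3 we consider the best payoff $v$ of plans built from finitely many lumps of consumption and periods of constant investment. We smooth $v$ and perturb it into a strict supersolution $V$, arbitrarily close to $v$ at a given point. In section 4 we describe the scheme. In section 5 we observe that the chain can imitate each such plan, which gives the lower bound. Taylor's formula shows that $V$ is also a supersolution of the scheme, which gives the upper bound. Apart from standard stochastic calculus and probability, the only result we quote is the classical diffusion approximation for a chain *without* control.

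The function $v$ is a version of the envelope of Nisio (1976). The idea of smoothing the value of piecewise constant policies into a supersolution belongs to Krylov (1999, 2000), and it is the closest precedent for our proof. See also Barles and Jakobsen (2002) and Jakobsen, Picarelli, and Reisinger (2019), who obtain rates of convergence for bounded data and compact control sets. Fleming and Vermes (1989) represent value functions as envelopes of smooth solutions of Bellman inequalities. Blessing, Kupper, and Nendel (2023) give a semigroup approach to convergence that also avoids viscosity solutions. What we add is the construction in sections 3.2 and 3.3. It makes the consistency error harmless at every node and for every portfolio at once, with no restriction on the discount rate.

## 2 The Control Problem

### 2.1 States and Controls

Fix constants $\mu>r\ge 0$, $\sigma>0$, $\delta>0$, and $\beta>\lambda>0$, and put $m=\mu-r$. The condition $r\geq0$ is implicit in HH&Z, whose transition probabilities would otherwise take negative values. The state $x=(x_1,x_2,x_3)=(W,y,z)$ consists of wealth, the standard of living, and the stock of the durable good. We write
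$$Q=(0,\infty)^3,\qquad \bar Q=[0,\infty)^3,\qquad \gamma=(-1,\lambda,\beta).$$
Products and inequalities between vectors are taken coordinatewise. Numerical subscripts on a function denote partial derivatives.

A plan consists of the proportion $A_t\in\mathbb R$ of wealth held in the stock and the cumulative consumption $C_t$. Both are adapted to a Brownian motion $B$, and $C$ is nondecreasing and right-continuous with $C_{0-}=0$. The state $X_t=(W_t,y_t,z_t)$ starts from $X_{0-}=x\in\bar Q$ and obeys
$$dX_t=\big((r+mA_t)W_t,\,-\lambda y_t,\,-\beta z_t\big)\,dt+(\sigma A_tW_t,0,0)\,dB_t+\gamma\,dC_t. \tag{1}$$
The plan is admissible if (1) is well defined, $W_t\ge0$, and $E[C_t]$ is bounded by a polynomial in $t$.

### 2.2 Preferences

The felicity function $u:[0,\infty)^2\to[0,\infty)$ is nondecreasing and concave in each argument separately. HH&Z also assume differentiability, strict monotonicity, and linear growth, which we do not need. We write $u(x)$ for $u(y,z)$. The value function is the supremum over admissible plans
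$$J(x)=\sup E\int_0^\infty e^{-\delta t}u(X_t)\,dt\in[0,\infty]. \tag{2}$$

Let $\mathcal P$ be the class of nondecreasing functions $f:Q\to[0,\infty]$ such that
$$f(\ell x)\le \ell^2f(x)\qquad\text{for all scalars }\ell\ge1. \tag{3}$$
Nonnegativity and concavity, applied in each argument in turn, give $u\in\mathcal P$. If $f\in\mathcal P$ and $x/\ell\le x'\le \ell x$, then $\ell^{-2}f(x)\le f(x')\le \ell^2f(x)$. Hence a member of $\mathcal P$ is either identically infinite, or finite and continuous.

When the amount $a=AW$ is held in the stock and nothing is consumed, the generator of the state is
$$\mathcal L^af=\tfrac12\sigma^2a^2f_{11}+(rW+ma)f_1-\lambda yf_2-\beta zf_3. \tag{4}$$

## 3 Analysis of the Continuous Problem

### 3.1 Elementary Plans

With a constant proportion $A$ and no consumption, the state at time $t$ is $Z_t^Ax$, where
$$Z_t^A=\big(e^{(r+mA-\sigma^2A^2/2)t+\sigma AB_t},\ e^{-\lambda t},\ e^{-\beta t}\big).$$
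For rational $A\ge0$, $t>0$, and $c\in(0,1)$, define
$$T_t^Af(x)=E\Big[\int_0^te^{-\delta s}u(Z_s^Ax)\,ds+e^{-\delta t}f(Z_t^Ax)\Big],\qquad R_cf(x)=f(x+cW\gamma).$$
These operations represent investing for a time $t$ and consuming the fraction $c$ of wealth. Let $\mathcal E$ be the smallest family of functions on $Q$ that contains $0$ and is closed under every $T_t^A$, every $R_c$, and the maximum of two functions. Put $v=\sup_{f\in\mathcal E}f$.

**Lemma 1** *We have $v\in\mathcal P$ and $v\le J$. Moreover, $f=v$ satisfies*
$$T_t^Af\le f\quad\text{and}\quad R_cf\le f\qquad\text{for all rational }A\ge0,\ t>0,\ c\in(0,1). \tag{5}$$

*Proof.* The maps $x\mapsto Z_t^Ax$ and $x\mapsto x+cW\gamma$ are linear, have nonnegative coefficients, and send $Q$ into $Q$. So $T_t^A$ and $R_c$ preserve $\mathcal P$. Suprema do too, and thus $v\in\mathcal P$. Since $\mathcal E$ is countable and closed under maxima, $v$ is the limit of an increasing sequence in $\mathcal E$. Monotone convergence gives (5).

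We next attach to each $f\in\mathcal E$, by induction, a plan that depends measurably on the initial state and pays at least $f$.

- For $0$, hold only the bond and never consume.
- For $\max(f,f')$, use the plan of whichever function is larger at the initial state.
- For $R_cf$, consume $cW$ and then use the plan of $f$.
- For $T_t^Af$, hold the proportion $A$ until time $t$. Then use the plan of $f$ from the state reached, driven by the later increments of $B$.

Each plan has a bounded proportion $A_t$ and consumes finitely many fractions of wealth before a fixed time. It is therefore admissible, and $v\le J$. ∎

### 3.2 Smoothing by Dilations

**Lemma 2** *Suppose that $v$ is finite, and let $0<\epsilon<1$. There is a smooth nondecreasing function $U$ on $Q$ such that $v\le U\le(1+\epsilon)^4v$ and*
$$\mathcal L^aU-\delta U+u\le0\quad\text{for all }a\in\mathbb R,\qquad \gamma\cdot\nabla U\le0. \tag{6}$$
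*Moreover, the functions $U_i$, $x_jU_{ij}$, and $W^2U_{111}$ are bounded on*
$$\Gamma=\{x\in Q:\ W\ge\epsilon(1+y+z)\}.$$

*Proof.* Take a smooth probability density $\rho$ with compact support in the set of $\zeta\in\mathbb R^3$ satisfying $1<\zeta_j<\zeta_1<1+\epsilon$ for $j=2,3$. For finite $f\in\mathcal P$, put
$$\mathcal Mf(x)=\int f(\zeta x)\rho(\zeta)\,d\zeta .$$
The substitution $x'=\zeta x$ shows that $\mathcal Mf$ is smooth. Clearly $\mathcal Mf\in\mathcal P$ and $f\le\mathcal Mf\le(1+\epsilon)^2f$.

The operator $\mathcal M$ preserves (5). Indeed, let $f^\zeta(x)=f(\zeta x)$. Multiplication by $\zeta$ commutes with multiplication by $Z_t^A$, and $u(x)\le u(\zeta x)$. Also $\zeta\gamma\le\zeta_1\gamma$. Hence
$$T_t^Af^\zeta(x)\le (T_t^Af)(\zeta x)\le f^\zeta(x),\qquad R_cf^\zeta(x)\le (R_cf)(\zeta x)\le f^\zeta(x),$$
and we may integrate against $\rho$.

Set $H=\mathcal Mv$ and $U=\mathcal MH$. Both are smooth and satisfy (5), and we claim that both satisfy (6). Letting $c\downarrow0$ in (5) gives the gradient inequality. Letting $t\downarrow0$ and using Itô's formula gives the other inequality for $a=AW$ with $A\ge0$ rational. To avoid questions of integrability, one may first replace $f$ in $T_t^Af$ by a smaller smooth function of compact support that agrees with $f$ near $x$. Continuity extends the inequality to all $a\ge0$. It holds for $a<0$ because $\mathcal L^af\le\mathcal L^{|a|}f$ when $f_1\ge0$.

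It remains to bound the derivatives. Letting $a\to\infty$ in (6) for $H$ shows that $H$ is concave in $W$. As $H\geq0$, it follows that $H_1\le H/W$. With $n=y/\lambda+z/\beta$, monotonicity, the gradient inequality, and concavity give
$$H(x)\le H(W,1+\lambda n,1+\beta n)\le H(W+n,1,1)\le(1+W+n)H(1,1,1).$$
Thus $H_1$ is bounded on $\Gamma$. So are $H_2$ and $H_3$, because they are nonnegative and $\lambda H_2+\beta H_3\le H_1$.

Every $\zeta$ in the support of $\rho$ maps $\Gamma$ into itself. Therefore
$$U_i(x)=\int H_i(\zeta x)\,\zeta_i\rho(\zeta)\,d\zeta$$
is bounded on $\Gamma$. For $k=1,2$, the operator $x_j^k\,\partial^k/\partial x_j^k$ acts on $H_i(\zeta x)$ as $\zeta_j^k\,\partial^k/\partial\zeta_j^k$. Integration by parts in $\zeta_j$ gives the remaining bounds. ∎

### 3.3 A Strict Supersolution

We now move the whole state space into $\Gamma$ and add a small logarithmic term. The resulting margins have the same form as the errors of the scheme. Below, $\gamma'$ denotes any vector obtained from $\gamma$ by replacing none, one, or both of its last two entries with zero.

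**Proposition 1** *Suppose that $v$ is finite. Let $x^0\in Q$ and $\kappa>0$. There are constants $\eta,K>0$, an affine map $x\mapsto\tilde x=(\tilde W,\tilde y,\tilde z)$ with $\tilde x_j\ge x_j+\eta$ on $\bar Q$, and a function $V$, smooth near $\bar Q$, with the following properties. On $\bar Q$ the function $V$ is nonnegative and nondecreasing in $W$, and $V(x^0)\le v(x^0)+\kappa$. For all $x\in\bar Q$, all $a\in\mathbb R$, and all $\gamma'$,*
$$\mathcal L^aV-\delta V+u\le-\eta\big(1+\sigma^2a^2/\tilde W^2\big), \tag{7}$$
$$\gamma'\cdot\nabla V\le-\eta\sum\nolimits_j|\gamma'_j|/\tilde x_j, \tag{8}$$
$$|V_{ij}|\le K/\tilde x_j,\qquad |V_{111}|\le K/\tilde W^2. \tag{9}$$

*Proof.* Take $\epsilon$, $U$, and $\Gamma$ as in lemma 2, and let $K_0$ bound $U_1$ on $\Gamma$. Put
$$b(x)=3\log W-\log y-\log z+K_1 .$$
On $\Gamma$ we have $b\ge K_1+3\log\epsilon$. Also
$$\mathcal L^ab=-\tfrac32\sigma^2a^2/W^2+3ma/W+3r+\lambda+\beta .$$
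We may therefore choose $K_1$ so large that, on $\Gamma$ and for all $a$,
$$b\ge0,\qquad \mathcal L^ab-\delta b\le-K_0-1-\sigma^2a^2/W^2. \tag{10}$$
For $0<\eta<\epsilon$, let $F=U+\eta b$ and $\theta=1+\epsilon(\lambda+\beta)$. Define
$$\tilde y=y+\eta,\qquad \tilde z=z+\eta,\qquad \tilde W=\theta W+\epsilon(1+\tilde y+\tilde z),\qquad V(x)=F(\tilde x).$$
For $x\in\bar Q$ we have $\tilde x\in\Gamma$, so $V\ge0$. With the derivatives of $F$ evaluated at $\tilde x$,
$$V_1=\theta F_1>0,\qquad V_2=F_2+\epsilon F_1,\qquad V_3=F_3+\epsilon F_1 .$$

In $\mathcal L^aV$ the coefficient of $F_1$ is $r\theta W+m\theta a-\epsilon\lambda y-\epsilon\beta z$, which is at most $r\tilde W+m\theta a$. Hence
$$\mathcal L^aV(x)\le(\mathcal L^{\theta a}F)(\tilde x)+\eta(\lambda F_2+\beta F_3).$$
Here $\lambda F_2+\beta F_3\le\lambda U_2+\beta U_3\le U_1\le K_0$. Since $u(x)\le u(\tilde x)$ and $\theta\geq1$, inequalities (6) and (10) yield (7).

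The choice of $\theta$ gives $\gamma'\cdot\nabla V\le\gamma'\cdot\nabla F$. Moreover, $\gamma'\cdot\nabla U\le\gamma\cdot\nabla U\le0$ and
$$\gamma'\cdot\nabla b(\tilde x)=-3/\tilde W-\gamma_2'/\tilde y-\gamma_3'/\tilde z .$$
This proves (8).

The derivatives of $F$ at $\tilde x$ obey bounds of the form (9), by lemma 2 and because $\tilde x_j\ge\eta$. We have $V_{111}=\theta^3F_{111}$. The difference $V_{ij}-F_{ij}$ is a linear combination of the $F_{k1}$, each of which is $O(1/\tilde W)$. Since $\tilde W\ge\epsilon\tilde x_j$, (9) follows.

Finally, $b$ does not depend on $\eta$. So for $x^0=(W,y,z)$,
$$\lim_{\eta\downarrow0}V(x^0)\le(1+\epsilon)^4\,v\big(\theta W+\epsilon(1+y+z),\,y,\,z\big).$$
The right side tends to $v(x^0)$ as $\epsilon\downarrow0$. We choose first $\epsilon$ and then $\eta$ small enough. ∎

**Corollary 1** *Every function $V$ given by proposition 1 satisfies $J\le V$ on $\bar Q$. Whether or not $v$ is finite, $J=v$ on $Q$.*

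*Proof.* Fix an admissible plan. By (8), $V$ does not increase in the direction $\gamma$. Thus neither the continuous part of $C$ nor its jumps increase $V(X_t)$. Itô's formula and (7) give
$$0\le e^{-\delta t}V(X_t)+\int_0^te^{-\delta s}u(X_s)\,ds\le V(x)+N_t,$$
where $N$ is a local martingale starting at zero. Being bounded below, $N$ is a supermartingale. Taking expectations and letting $t\to\infty$ shows that $J\le V$. If $v$ is finite, then $J\le v$ on $Q$, since $x^0$ and $\kappa$ are arbitrary. If $v$ is infinite, this inequality is trivial. Lemma 1 gives the reverse inequality. ∎

## 4 The Numerical Scheme

### 4.1 The Markov Chain

The grid $G_h$ consists of the points of $h\mathbb Z^3$ in the box $\prod_j[0,M_j]$, where each $M_j$ is a multiple of $h$. A node is *interior* if $0<x_j<M_j$ for all $j$. The available proportions are $\mathcal A_h=\{0,\Delta,2\Delta,\dots,\bar A\}$. We consider any sequence of schemes along which
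$$h\to0,\qquad \Delta\to0,\qquad \bar A\to\infty,\qquad M_1,M_2,M_3\to\infty, \tag{11}$$
and we label its members by $h$.

Let $D_j^+$ and $D_j^-$ be the forward and backward difference quotients in $x_j$. For $a\ge0$, put
$$\mathcal L_h^af=\tfrac12\sigma^2a^2D_1^+D_1^-f+(rW+\mu a)D_1^+f-raD_1^-f-\lambda yD_2^-f-\beta zD_3^-f .$$
With $a=AW$, this generates a continuous-time chain on the lattice points of $\bar Q$. At a node with $W>0$, let $\tau=\tau(x)$ be the reciprocal of its total jump rate for $A=\bar A$. That rate is at least $\sigma^2\bar A^2W^2/h^2$, so
$$0<\tau\le\bar\tau:=(\sigma\bar A)^{-2}\to0 .$$

From such a node the controller may take two kinds of step.

- An *investment step* with proportion $A\in\mathcal A_h$ lasts a time $\tau$ and has transition operator $I+\tau\mathcal L_h^{AW}$.
- A *consumption step* takes no time and moves $x$ to $x+h\xi$. Here $\xi$ has a fixed law on $\{-1,0\}\times\{0,1\}^2$, with $E\xi=\gamma/q$ for some $q>0$.

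HH&Z take $\lambda<1<\beta$ and $q=\beta$. Their $\xi$ equals $(0,0,1)$, $(-1,0,1)$, or $(-1,1,1)$, with probabilities $(\beta-1)/\beta$, $(1-\lambda)/\beta$, and $\lambda/\beta$.

Steps are reflected at the outer faces: a coordinate that would exceed $M_j$ stays at $M_j$. We denote the resulting transition operators by $P^A$ for investment and $S$ for consumption.

### 4.2 Bellman's Equation and Boundary Rules

At interior nodes, the discrete value function satisfies equation (31) of HH&Z:
$$J^h=\max\Big\{SJ^h,\ \max_{A\in\mathcal A_h}\big[e^{-\delta\tau}P^AJ^h+\tau u\big]\Big\}. \tag{12}$$
At every other node $x$, the value $J^h(x)$ is the maximum over a prescribed nonempty selection of the options
$$SJ^h(x),\qquad e^{-\delta\tau}P^AJ^h(x)+\tau u(x)\ \ (A\in\mathcal A_h),\qquad g^h(x). \tag{13}$$
The last option is to stop with a finite payoff $0\le g^h(x)\le J(x)$. When $W=0$ it is the only option.

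This covers the boundary rules of HH&Z. At $W=0$ they stop with the payoff of never consuming,
$$\Psi(y,z)=\int_0^\infty e^{-\delta t}u(ye^{-\lambda t},ze^{-\beta t})\,dt\le J(0,y,z).$$
They force consumption at $y=0$, at $z=0$, and on an extra top layer of wealth, which we count as part of the box. We read the difference identity they write on that layer as the consumption step their text prescribes. On the two remaining faces they set the outward difference to zero, which is our reflection. The Neumann condition in wealth of their section 4.1 is covered as well.

Iterating (12) and (13) from zero gives an increasing sequence. It is bounded by any constant $L\geq0$ with $L\ge g^h$ and $L(1-e^{-\delta\tau})\ge\tau u$ at the relevant nodes. Its limit, the value of the discrete decision problem, is therefore a finite nonnegative solution. In what follows $J^h$ may be any such solution.

## 5 Convergence of the Scheme

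**Theorem 1 (Convergence)** *Under the assumptions of sections 2 and 4, and along any sequence satisfying (11),*
$$J^h(x^h)\to J(x)\qquad\text{whenever }x^h\in G_h\text{ and }x^h\to x\in Q. \tag{14}$$
*Either $J$ is identically infinite on $Q$, or it is finite and continuous there. In the latter case, $\max_{\Lambda\cap G_h}|J^h-J|\to0$ for every compact $\Lambda\subset Q$.*

The dichotomy holds because $J=v\in\mathcal P$. Uniform convergence follows from continuity and from (14) applied to subsequences. We prove the two inequalities in (14) separately.

### 5.1 The Lower Bound

We use the following classical theorem; see Durrett (1996, §8.7) or Ethier and Kurtz (1986, chapter 7, theorem 4.1).

> Let $X^h$ be nonexplosive continuous-time Markov chains on $h\mathbb Z^d$, or on subsets of it, with jumps of size at most $h\to0$ and convergent initial points. Suppose their infinitesimal means and covariances converge, uniformly on bounded sets, to the continuous coefficients of a well-posed martingale problem. Then $X^h$ converges in law to the corresponding diffusion.

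Call $f$ a *minorant* if $\liminf J^h(x^h)\ge f(x)$ whenever $x^h\in G_h$ and $x^h\to x\in Q$. Zero is a minorant, and so is any supremum of minorants. To show that $J=v$ is a minorant, it suffices to show that $R_c$ and $T_t^A$ preserve minorants in $\mathcal P$. Fix such an $f$, and let $x^h\to x=(W,y,z)\in Q$.

*Consumption.* Run the walk with independent steps $h\xi$ from $x^h$ for $\lfloor qcW/h\rfloor$ steps. By the strong law of large numbers, its endpoint $Y^h$ tends almost surely to $x+cW\gamma\in Q$. Let $\Omega_h$ be the event that the walk visits only interior nodes. Each coordinate of the walk is monotone, so almost surely $\Omega_h$ occurs for all small $h$. We have $J^h\ge SJ^h$ at interior nodes and $J^h\ge0$ everywhere. Therefore
$$J^h(x^h)\ge E\big[J^h(Y^h);\,\Omega_h\big].$$
Fatou's lemma gives $\liminf J^h(x^h)\ge R_cf(x)$.

*Investment.* Choose $A_h\in\mathcal A_h$ with $A_h\to A$, and put $\delta_h=(e^{\delta\bar\tau}-1)/\bar\tau$, which tends to $\delta$. Since $J^h\ge0$ and $\tau\le\bar\tau$, equation (12) implies
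$$\mathcal L_h^{A_hW}J^h-\delta_hJ^h+u\le0\qquad\text{at interior nodes.}$$
Let $X^h$ be the chain with generator $\mathcal L_h^{A_hW}$, started at $x^h$. It does not explode, because its first coordinate has linear drift and the other two only decrease. Now let $\Omega_h$ be the event that $X^h$ stays at interior nodes during $[0,t]$. Dynkin's formula, stopped at the first exit from these nodes, gives
$$J^h(x^h)\ge E\Big[\int_0^te^{-\delta_hs}u(X^h_s)\,ds+e^{-\delta_ht}J^h(X_t^h);\ \Omega_h\Big].$$

The chain has infinitesimal mean $((r+mA_h)W,-\lambda y,-\beta z)$. Its infinitesimal covariance is $\operatorname{diag}(\sigma^2A_h^2W^2,0,0)+O(h)$ on bounded sets. The limiting equation is linear, hence well posed, so $X^h$ converges in law to $Z^Ax$. By Skorokhod's representation we may take the convergence to be almost sure and uniform on $[0,t]$. The limiting path stays in a compact subset of $Q$, so almost surely $\Omega_h$ occurs for all small $h$. Fatou's lemma and the continuity of $u$ on $Q$ give $\liminf J^h(x^h)\ge T_t^Af(x)$.

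Thus $J$ is a minorant. This proves (14) when $J$ is infinite.

### 5.2 The Upper Bound

Suppose that $J=v$ is finite. Let $x^h\to x^0\in Q$ and $\kappa>0$, and take $V$ from proposition 1. Below, $K'$ denotes constants independent of $h$, the node, and $a$.

The map $x\mapsto\tilde x$ is affine and $\tilde x_j\ge\eta$. So for small $h$, a move of at most $h$ in each coordinate changes each $\tilde x_j$ by a factor of at most two. At any node with $W>0$ and for any $a\ge0$, Taylor's formula and (9) then give
$$|\mathcal L_h^aV-\mathcal L^aV|\le K'h\Big(\frac{a^2}{\tilde W^2}+\frac{W+a}{\tilde W}+\frac y{\tilde y}+\frac z{\tilde z}\Big)\le K'h\Big(1+\frac{\sigma^2a^2}{\tilde W^2}\Big).$$
For small $h$ the margin in (7) absorbs this error, and $\mathcal L_h^aV\le\delta V-u$. Reflection can only lower the value of an investment step, since $V$ is nondecreasing in $W$. Hence
$$P^AV\le V+\tau(\delta V-u)\le e^{\delta\tau}V-\tau u .$$
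With $\omega=e^{\delta\bar\tau}$, it follows that
$$e^{-\delta\tau}P^A(\omega V)+\tau u\le\omega V\qquad\text{for all }A\in\mathcal A_h. \tag{15}$$

At the same node, let $h\xi'$ be the consumption step after reflection. Its mean is $h\gamma'/q$ for one of the vectors $\gamma'$ in (8). Each coordinate of $\xi'$ has a fixed sign, so $E|\xi_j'|=|\gamma_j'|/q$. Taylor's formula, (8), and (9) give, for small $h$,
$$SV-V\le\frac hq\,\gamma'\cdot\nabla V+K'h^2\sum_j\frac{E|\xi'_j|}{\tilde x_j}\le\frac hq\,(K'h-\eta)\sum_j\frac{|\gamma_j'|}{\tilde x_j}<0. \tag{16}$$

Suppose now that $d=\max_{G_h}(J^h-\omega V)$ is positive. At a node where $d$ is attained, $J^h$ equals one of the options in (13).

- If the option is stopping, then $J^h\le J\le V\le\omega V$ at that node by corollary 1, so $d\le0$.
- If it is investment, (15) gives $d\le e^{-\delta\tau}d$.
- If it is consumption, (16) gives $d<S(J^h-\omega V)\le d$.

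Each case is a contradiction. Therefore $J^h\le\omega V$ on all of $G_h$ for small $h$. Since $\omega\to1$,
$$\limsup J^h(x^h)\le V(x^0)\le J(x^0)+\kappa .$$
Letting $\kappa\downarrow0$ completes the proof of theorem 1. ∎

## 6 Concluding Remarks

Two features of our statement differ from the discussion in HH&Z, and both are necessary. First, we allow $J$ to be infinite, because their linear growth condition does not exclude this. For $u=y+z$, hold the proportion $A$ until time one and then consume all wealth. The payoff is at least a fixed positive multiple of $We^{mA}$, which is unbounded in $A$.

Second, the boundary data cannot be entirely arbitrary, although HH&Z remark that the limit does not depend on them. For fixed $h$, the chain can reach the face $W=M_1$ from any interior node with positive probability. Sufficiently large stopping payoffs on that face therefore make $J^h$ as large as we please.

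There is also a reason to avoid the comparison principle. Take $u=2-e^{-y}-e^{-z}$, which meets all the standing assumptions in section 2.3 of HH&Z. Let $p\in(0,1)$ solve
$$pr+\frac{p\,m^2}{2\sigma^2(1-p)}=\delta .$$
Then $f=\Psi(y,z)+W^p$ satisfies $\max_a\mathcal L^af-\delta f+u=0$ and equals $\Psi$ at $W=0$. It is thus a classical subsolution of their variational inequality. The constant $2/\delta$ is a supersolution, yet $f$ is unbounded. Theorem 2 of the 1993 paper therefore needs an additional hypothesis at infinity, and linear growth is not enough. Our argument compares $J^h$ with $V$ only on a finite grid, where this difficulty does not arise.
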